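# Exactly Faithful Federated Learning: Convexity Is the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning mechanism is faithful if no agent can gain by deviating from the prescribed protocol. We determine when faithfulness is compatible with scalability. First, we prove that it is not for non-convex losses. If curvature can be as low as $-\rho$ and the initial loss gap is $\Delta$, then every faithful mechanism that reaches gradient norm $c\sqrt{\rho\Delta}$ in dimension $d$ needs $2^{\Omega(d)}$ bits, where $c>0$ is an absolute constant. This holds for arbitrary messages, payments and randomization, even if each of the $K$ agents may gain $\Delta/(8K)$. The threshold $\sqrt{\rho\Delta}$ and the order $1/K$ are both tight. Second, for smooth strongly convex losses, we construct a mechanism that is *exactly* faithful against all adaptive deviations. It satisfies voluntary participation and budget balance in expectation. Its expected number of rounds is independent of $K$ and within a logarithmic factor of accelerated gradient descent. Third, we make everything the server sends differentially private while keeping exact faithfulness. For losses such as regularized logistic regression with sufficiently many agents, the cost of privacy is optimal up to the condition number and a logarithm.

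## I. Introduction

### A. Motivation

Federated learning trains one model from the reports of many agents [2]. Agents with different data prefer different models, and each can pull the result toward its own preference by changing its reports.

Zhang, Wei and Berry [1] asked for mechanisms that remove this incentive while remaining scalable and private. For smooth strongly convex losses, they combined gradient descent with approximate Vickrey–Clarke–Groves (VCG) payments. Their work leaves two basic issues open.

The first is exactness. VCG payments make obedience optimal when the outcome exactly minimizes the total loss. An iterative method stops short of the minimizer, and an agent can profit from the remaining error. Privacy noise enlarges that error. A small bound on the gain need not mean much, because one bounded report among $K$ has an influence of order $1/K$ even without payments.

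**Question 1.** *Can a protocol that terminates be exactly faithful, private, and about as fast as ordinary training?*

The second is convexity. Many models trained in practice have non-convex losses, for which the usual guarantee is an approximately stationary point. Obedient agents can find one with little communication.

**Question 2.** *Can any payment rule make scalable non-convex learning faithful?*

### B. Our Work

The answers are yes and no, respectively.

- **Failure beyond convexity.** A faithful mechanism that finds stationary points is forced to solve global optimization problems (Proposition 1). It therefore needs exponential communication (Theorem 1). For general smooth losses, no faithful mechanism with subexponential communication improves on the worst-case gradient norm of the *untrained* model by more than a constant factor.

- **Exactly faithful federated learning.** For strongly convex losses, we obtain zero gain from deviation using two training runs (Theorem 2). Together with the lower bound, this identifies $\Theta(\sqrt{\rho\Delta})$ as the best gradient norm that scalable faithful learning can guarantee (Corollary 1).

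- **Exact faithfulness with privacy.** We protect all broadcasts, the stopping times, the model and the payments (Theorem 3). The excess loss due to privacy is $\tilde O(1/K^2)$, and the expected number of rounds is $O(\log K)$. The private mechanism of [1] has a stated privacy term of $\tilde O(1/K)$ and uses order $\sqrt K$ auxiliary training runs.

## II. Literature Review

**Faithful Learning.** Parkes and Shneidman [3] developed distributed implementations of VCG that compute the optimum exactly. Tanaka, Farokhi and Langbort [4] obtained asymptotic incentive guarantees for iterative algorithms. After [1], Chakarov et al. [5] gave approximately incentive compatible payments against gradient manipulation, and Chen and Wang [6] studied incentives in decentralized stochastic gradient descent. *To our knowledge, no earlier terminating protocol with polynomial communication is exactly faithful and accurate for general smooth strongly convex losses.*

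**Truthful Approximation.** VCG remains truthful if one optimizes exactly over a fixed set of outcomes [7] or of distributions [8]. Closest to our construction is the work of Dughmi, Roughgarden and Yan [9]. They optimize directly over rounded solutions, and sample from the optimal distribution by adaptively refining an approximation. We use both ideas. We also use increasing envelopes as in exact simulation [10], and randomized payments in the spirit of [11]. Proposition 2 draws on nearest-plane rounding [12] and on random perturbation as a route to exact optimization [13]. *The additional difficulty here is that agents answer the queries themselves, and their answers need not be consistent with any loss function.*

**Lower Bounds.** Exponential costs of truthfulness are known in combinatorial settings, for the communication of deterministic mechanisms [14], [15] and for the value queries of randomized ones [16]. Nisan and Ronen [7] showed that mild quality requirements can force VCG-based mechanisms to be optimal. Our argument combines the standard monotonicity inequality [17] with a report that cancels the other agents' losses, a device going back to Green and Laffont [18]. *It applies to all randomized mechanisms and tolerates a gain of the optimal order.*

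**Privacy.** Differential privacy implies approximate truthfulness [19], and the exponential mechanism admits exactly truthful payments when valuations are revealed directly [20]. Our model is distributed as in output perturbation [21]. *We must also keep the interaction that produces it private and faithful.*

## III. System Model and Problem Formulation

### A. Federated Learning Setup

There are $K\ge2$ agents and a trusted server. Agent $k$ has a private loss $F_k:\mathbb R^d\to\mathbb R$, and the global loss is $F=\frac1K\sum_kF_k$.

Let $\mathcal F_c(L,\Delta)$ be the class of differentiable functions $f$ such that

- $\nabla f$ is $L$-Lipschitz;
- $f-\frac c2\|\cdot\|^2$ is convex;
- $f(0)-\inf f\le\Delta$.

The class is closed under averaging. For $c=\mu>0$ it is the strongly convex setting of [1], and we write $\kappa=L/\mu$. For $c=-\rho$ with $0<\rho\le L$, it contains non-convex losses. When $\rho=L$, the second condition is automatic.

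### B. Mechanism Design

A mechanism consists of a randomized server algorithm and a suggested strategy for each possible loss. In each round the server sends messages and the agents reply. A missing or malformed reply is read as zero. The mechanism stops with probability one, and outputs a model $w$ and enforceable payments $P_k$.

Agent $k$ minimizes its *overall loss*
$$J_k=\mathbb E[F_k(w)+P_k].$$
Both terms are assumed integrable under obedient play.

**Definition 1 (Faithfulness).** A mechanism is *$\eta$-faithful* if, for every profile of losses, no agent can lower $J_k$ by more than $\eta$ while the others obey. A deviation may be adaptive and randomized, and may depend on the entire profile. *Faithful* means $0$-faithful.

Communication is measured in expectation under obedient play, for the worst profile. When we count bits, replies are prefix-free binary strings. Otherwise they are real vectors, as in [1]. Local computation is not charged.

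### C. Goals

- **(E1) Accuracy.** For strongly convex losses, $\mathbb EF(w)-\min F\le\delta$. In general, a mechanism is *$\varepsilon$-stationary* if $\mathbb E\|\nabla F(w)\|\le\varepsilon$ for every profile.
- **(E2) Faithfulness**, as in Definition 1.
- **(E3) Voluntary participation.** $J_k\le\mathbb EF_k(w_{-k})$, where $w_{-k}$ is the model trained without agent $k$.
- **(E4) Weak budget balance.** $\mathbb EP_k\ge0$ for every $k$.

The outside option in (E3) is to use the others' model for free. Reference [1] instead compares risk bounds with local learning, under an additional assumption on the data. We return to that comparison after Corollary 2.

## IV. Failure of Faithful Learning without Convexity

### A. Why Does Faithfulness Force Global Optimization?

A group of agents can cancel the losses of the others and substitute a convex function minimized at any chosen point $z$. A mechanism that finds stationary points must then output a model near $z$. The group thus has access to every such point, and obedience must be nearly as good as the best of them.

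For $\lambda>0$, define
$$h_z(w)=\lambda\sqrt{\Delta/(2\rho)+\|w-z\|^2}.$$

**Proposition 1 (Proof in Appendix A).** *Consider an $\eta$-faithful, $\varepsilon$-stationary mechanism for $\mathcal F_{-\rho}(L,\Delta)$. Let $f,g:\mathbb R^d\to[-\Delta/2,0]$ have $(\rho/2)$-Lipschitz gradients. Let $1\le m\le K/2$ be an integer and let $0<\lambda\le\sqrt{\rho\Delta/8}$. Suppose $m$ agents have loss $f$, another $m$ have loss $g+h_0$, and the rest have loss zero. Then, for every $z\in\mathbb R^d$,*
$$\mathbb E(f+g)(w)\le(f+g)(z)+2\lambda\|z\|+\frac{\sqrt2\,\Delta K\varepsilon}{m\lambda}+2m\eta.\tag{1}$$

### B. How Much Communication Is Needed?

**Theorem 1 (Proof in Appendix B).** *There is an absolute constant $c_0>0$ such that the following holds. Let $1\le m\le K/2$ be an integer, and suppose*
$$\eta\le\frac{\Delta}{16m},\qquad \Lambda:=\frac{m\sqrt{\rho\Delta}}{1100\,K\varepsilon}\ge1.$$
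*In every $\eta$-faithful, $\varepsilon$-stationary mechanism for $\mathcal F_{-\rho}(L,\Delta)$, the agents upload at least $c_0\Lambda^d-1$ bits in total.*

Let $\varepsilon\le\sqrt{\rho\Delta}/6600$. Taking $m=\lfloor K/2\rfloor$ shows that a gain of at most $\Delta/(8K)$ requires
$$c_0\left(\frac{\sqrt{\rho\Delta}}{3300\,\varepsilon}\right)^d-1\quad\text{bits.}\tag{2}$$
Taking $m=\lceil2200K\varepsilon/\sqrt{\rho\Delta}\rceil$ shows that any mechanism with fewer than $c_02^d-1$ bits allows a gain of
$$\Omega\left(\Delta\min\left\{1,\frac{\sqrt{\rho\Delta}}{K\varepsilon}\right\}\right).$$
At high accuracy, a single agent can therefore gain a constant fraction of $\Delta$.

**Remark 1.** For fixed $L,\Delta,\varepsilon$, the order $1/K$ is attained without payments. Run $O(L\Delta/\varepsilon^2)$ gradient steps of size $1/L$ and output a random iterate. Clip each report at $w_t$ to norm $\sqrt{2L\Delta}+L\|w_t\|$, which never affects a true gradient. One agent changes each average by $O(1/K)$, and each step at most doubles the existing distance between two runs. The gain is thus $O(1/K)$, independently of $d$. Rounding reports to a small multiple of $1/K$ in norm does not change this. For fixed parameters, payments can improve the worst-case gain by only a constant factor.

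## V. Exactly Faithful Federated Learning

In this section losses lie in $\mathcal F_\mu(L,\Delta)$, unless stated otherwise.

### A. Algorithm and Mechanism Description

**Definition 2 (Exact Trainer).** Let $\mathcal Q$ be a fixed family of distributions on $\mathbb R^d$. An *exact trainer* is a protocol that runs with any nonempty set $S$ of agents and outputs a model, such that:

- **(T1)** under arbitrary strategies, the law of the output is a mixture of members of $\mathcal Q$;
- **(T2)** under obedient play, that law is a member of $\mathcal Q$ minimizing $\mathbb E\sum_{j\in S}F_j$.

**Algorithm 1: Exactly faithful federated learning**

1. *Federated learning phase.* Run an exact trainer with all agents. Its output $w$ is the final model.
2. *Payment computation phase.* Draw an agent $I$ uniformly at random. Run the trainer again without $I$, obtaining $w'$.
3. Each $j\ne I$ reports $F_j(w)-F_j(w')$. Agent $I$ pays
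$$P_I=K\sum_{j\ne I}\big(F_j(w)-F_j(w')\big),$$
and all others pay zero.

### B. Federated Learning Phase

We take $\mathcal Q=\{\mathcal N(\theta,s^2I_d):\theta\in\mathbb R^d\}$, where $Lds^2/2\le\Delta$. With $Z$ standard Gaussian, define
$$\bar F_k(\theta)=\mathbb EF_k(\theta+sZ),\qquad \bar F_S=\frac1{|S|}\sum_{k\in S}\bar F_k,\qquad\theta_S=\arg\min\bar F_S.$$
Smoothing preserves $\mu$ and $L$, and
$$F_k\le\bar F_k\le F_k+Lds^2/2.\tag{3}$$
Hence $\bar F_S(0)-\min\bar F_S\le2\Delta$ and $\|\theta_S\|\le D:=2\sqrt{\Delta/\mu}$.

The server will sample exactly from $\mathcal N(\theta_S,s^2I_d)$ while knowing $\theta_S$ only approximately.

Fix positive numbers with $r_1\le1$ and $r_{n+1}\le r_n/3$. A *solver* is a protocol divided into stages, each with a prescribed number of rounds and each ending in an estimate. It is *$\omega$-accurate* if, under obedient play, its $n$-th estimate is always within $\omega sr_n$ of $\theta_S$.

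Put
$$u_\theta(w)=1+\frac{\|w-\theta\|^2}{2s^2},\qquad C_s=\frac{e}{(2\pi s^2)^{d/2}},\qquad p_n=\exp\left(1-e^{r_n}-\frac{dr_n}2\right).$$
The density of $\mathcal N(\theta,s^2I_d)$ is $C_se^{-u_\theta}$.

**Algorithm 2: Gaussian trainer**

1. Secretly draw $N\ge1$ with $\Pr(N\le n)=p_n$.
2. For $n=1,\dots,N$, run stage $n$ of the solver. Let $\theta_n$ be its estimate, projected onto the ball of radius $D$ about the origin. If $n>1$ and $\|\theta_n-\theta_{n-1}\|>s(r_{n-1}-r_n)$, reset $\theta_n=\theta_{n-1}$.
3. Let $M_0=0$ and $M_n(w)=C_s\exp(-e^{r_n}u_{\theta_n}(w))$. Output a sample with density proportional to $M_N-M_{N-1}$.

**Lemma 1 (Proof in Appendix C).** *With an $\omega$-accurate solver and $\omega\le1/2$, Algorithm 2 is an exact trainer. Moreover, $\Pr(N>n)\le(2+d/2)r_n$.*

The stopping time is independent of all reports. The reset rule forces the estimates that an unending run would produce to converge. A deviation can move their limit, but it cannot change the distribution of the noise around that limit.

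### C. Payment Computation Phase

**Lemma 2 (Proof in Appendix D).** *With any exact trainer, Algorithm 1 satisfies (E2)–(E4).*

Every agent faces the exact VCG payment for $\mathcal Q$ in expectation, although only one leave-one-out problem is solved.

### D. Properties

**Theorem 2 (Proof in Appendix E).** *For every $\delta\in(0,\Delta]$, there is a mechanism for $\mathcal F_\mu(L,\Delta)$ that satisfies (E1)–(E4) and uses*
$$O\big(\sqrt\kappa\,\log(2\kappa d\Delta/\delta)\big)$$
*rounds. Each agent sends at most $d$ numbers per round. A variant with the same four properties uses $O(\kappa d\log^2(2\kappa d\Delta/\delta))$ bits per agent.*

Adding a quadratic regularizer now matches Theorem 1.

**Corollary 1 (The Boundary; Proof in Appendix F).** *Fix $0\le\rho\le L$ and $\Delta,\varepsilon>0$. Consider faithful $\varepsilon$-stationary mechanisms for $\mathcal F_{-\rho}(L,\Delta)$ as $d\to\infty$.*

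1. *If $\varepsilon>\sqrt{2\rho\Delta}$, then $O(d\log^2d)$ bits per agent suffice.*
2. *If $\varepsilon\le\sqrt{\rho\Delta}/6600$, then $\Omega(2^d)$ bits in total are necessary.*

For $\rho=L$, the untrained model already satisfies $\|\nabla F(0)\|\le\sqrt{2L\Delta}$. Appendix F also shows that grid search is faithful and uses $O(L\Delta/\varepsilon^2)^d$ loss values per agent, which may be compared with (2).

Next suppose, as in [1], that agents train on samples but care about expected risk. Agent $k$ has $n_k$ i.i.d. samples from its own distribution, independently of the other agents. Let $F_k$ be its empirical risk and $E_k$ its expected risk. Assume that per-sample losses lie in $\mathcal F_\mu(L,\Delta)$, and that the per-sample gradient has total variance at most $V$ at every point.

**Corollary 2 (Expected Risk; Proof in Appendix F).** *Let $\eta_k=\kappa V/(2\mu Kn_k)$. In the mechanism of Theorem 2, no deviation lowers $\mathbb E[E_k(w)+P_k]$ by more than $\eta_k$, even if it uses all datasets and all distributions. Under obedience,*
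$$\mathbb E[E_k(w)+P_k]\le\mathbb EE_k(w_{-k})+\eta_k.$$

An agent therefore prefers joining to local learning whenever the others' model beats its local model by $\eta_k$. With $n$ samples per agent, the high-probability bound on the gain in [1] is of order $d/n$ and does not decrease with $K$. Our bound, in expectation, is of order $1/(Kn)$.

Theorem 2 asks agents for gradients of $\bar F_k$. For generalized linear models these are sums of one-dimensional integrals, but in general they may be expensive. Ordinary oracles suffice if more rounds are allowed.

**Proposition 2 (Proof in Appendix G).** *For $\delta\in(0,\Delta]$, properties (E1)–(E4) can be achieved with each agent evaluating only $F_k$ and $\nabla F_k$, at $O(1)$ points per round, in*
$$O\big(\sqrt\kappa\log(2\Delta/\delta)+d\sqrt\kappa\log(2\kappa d)\big)$$
*rounds.*

## VI. Differentially Private Exactly Faithful Learning

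### A. Privacy Model

Two profiles in $\mathcal F_\mu(L,\Delta)$ are *adjacent* if they differ in one loss and $\sup_w\|\nabla F_k(w)-\nabla F'_k(w)\|\le\Gamma$. For $G$-Lipschitz sample losses with a common regularizer, $\Gamma=2G$ protects a whole dataset and $\Gamma=2G/\min_k n_k$ protects one record.

Let $Y$ consist of everything the server sends under obedient play, including the stopping times, the model and the payments. The mechanism is *$(\alpha,\beta)$-private* if
$$\Pr(Y\in A)\le e^\alpha\Pr(Y'\in A)+\beta$$
for all adjacent profiles and all events $A$.

### B. Algorithm and Mechanism Description

An ordinary solver broadcasts iterates that converge to $\theta_S$, which is not private. Our solver stops moving its public query point early. The server then refines its estimate in secret, using higher derivatives at that point.

Let $0<\alpha\le1$ and $0<\beta\le1/2$. With $C$ a sufficiently large absolute constant, set
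$$\gamma=\frac{C\sqrt{\ln(1/\beta)}}\alpha,\qquad s_0=\frac{2\gamma\Gamma}{\mu K},\qquad T=\lceil\kappa\ln(2+D/s_0)\rceil,$$
$$B=\sqrt d+\sqrt{2\ln(100T/\beta)},\qquad a=3s_0\sqrt TB,\qquad H=324\gamma\kappa TB^6.$$

**Algorithm 3: Private solver**

1. Before the first estimate, start at $x_0=0$ and perform $T$ steps
$$x_{t+1}=x_t-\tfrac1L\big(\nabla\bar F_S(x_t)+\mu s_0\sqrt T\,Z_t\big).$$
Here $Z_t$ is standard Gaussian, replaced by zero if $\|Z_t\|>B$.
2. By stage $n$, collect the derivatives of $\bar F_S$ at $x_T$ of orders $1,\dots,n+1$.
3. The $n$-th estimate minimizes the resulting Taylor polynomial over the ball of radius $a$ about $x_T$. It is not broadcast.

The private mechanism is Algorithm 1 with Algorithm 2 and this solver, using the $r_n$ given in Appendix H. The server also adds centered Gaussian noise of standard deviation $\gamma K\Gamma\|w-w'\|$ to $P_I$. Reports are used only through their sums, so secure aggregation applies as in [1].

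### C. Properties

The sharpest bound uses the following condition, in which $\|\cdot\|_F$ is the Frobenius norm.

**Assumption 1 (Analyticity with Radius $R$).** For all $k$, $w$ and $j\ge3$,
$$\|\nabla^jF_k(w)\|_F\le j!\,LR^{2-j}.$$

Regularized logistic regression with features of norm at most one satisfies this with $L=1+\mu$ and $R=1$. This follows from Cauchy's estimate, because $|1+e^t|^{-1}\le1$ whenever $|\operatorname{Im}t|\le1$.

**Theorem 3 (Proof in Appendix H).** *Choose $s$ in either of the following ways:*

- *(a) $s=\sqrt{dH}\,s_0$, for arbitrary losses in $\mathcal F_\mu(L,\Delta)$;*
- *(b) $s=s_0$, for losses that also satisfy Assumption 1 with $R\ge Hs_0$.*

*Suppose $\delta:=Lds^2/2\le\Delta$. Then the private mechanism satisfies (E1)–(E4) and is $(\alpha,\beta)$-private. It uses $2T+O(1)$ rounds, and each agent sends $O(Td+d^2)$ numbers.*

If $\delta>\Delta$, outputting zero without payments already meets these guarantees.

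In case (a), $\delta=\tilde O(\kappa^3d^5\Gamma^2/(\mu K^2\alpha^3))$. In case (b),
$$\delta=O\left(\frac{\kappa\,d\,\Gamma^2\log(1/\beta)}{\mu K^2\alpha^2}\right).$$
Since $H$ grows only polylogarithmically in $K$, the condition in (b) holds once $K$ exceeds a polynomial in the other parameters.

Even without incentive constraints, protecting whole quadratic losses requires excess loss $\Omega(d\Gamma^2/(\mu K^2\alpha^2))$ when $K\ge\sqrt d/\alpha$ and $\beta=o(1/K)$ [22]. Case (b) matches this up to the factor $\kappa\log(1/\beta)$.

## VII. Conclusions

With strongly convex losses, federated learning can be exactly faithful, private and fast. With negative curvature $\rho$, the best gradient norm that a scalable faithful mechanism can guarantee is $\Theta(\sqrt{\rho\Delta})$, and regularizing until the problem is convex attains it.

Several questions remain. Our mechanisms assume risk-neutral agents and bound communication in expectation. The private mechanism transmits Hessians, and its dependence on $d$ is probably not optimal without analyticity. The lower bound allows a deviating agent to know the other losses, so Bayesian or computationally limited notions of faithfulness may still be achievable for non-convex learning.

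## Appendix

We use three published results.

- **Disjointness [23].** Two parties hold subsets of an $M$-element set. Deciding whether the subsets intersect, with shared randomness and error at most $1/3$, requires $\Omega(M)$ bits.
- **Gradient methods [24].** For a $\mu$-strongly convex, $L$-smooth function, $t$ accelerated gradient steps multiply the optimality gap by at most $2e^{-t/\sqrt\kappa}$. An ordinary gradient step of size $1/L$ contracts distances by the factor $1-1/\kappa$.
- **Gaussian mechanism [25].** Answering $T$ adaptive queries of Euclidean sensitivity $b$ with Gaussian noise of standard deviation $\gamma b\sqrt T$ is $\big(\frac1{2\gamma^2}+\frac{\sqrt{2\ln(1/\beta')}}\gamma,\ \beta'\big)$-private for every $\beta'\in(0,1)$.

### A. Proof of Proposition 1

Write $U=f+g$, which takes values in $[-\Delta,0]$. We may assume $\lambda\|z\|\le\Delta/2$, since otherwise (1) is trivial.

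Let $\sigma=\sqrt{\Delta/(2\rho)}$. The function $h_z$ is $\lambda$-Lipschitz, and its gradient has Lipschitz constant $\lambda/\sigma\le\rho/2$. Thus $f$, $g_0:=g+h_0$ and $g_1:=-f+h_z$ have $\rho$-Lipschitz gradients. Their initial gaps are at most $\Delta/2+\lambda\|z\|\le\Delta$, so all three lie in the class.

The difference $\phi=g_0-g_1$ is bounded, and
$$|\phi-U|=|h_0-h_z|\le\lambda\|z\|.\tag{4}$$

Change the losses of the second group from $g_0$ to $g_1$, one agent at a time. Let $w_i$ be the obedient output after $i$ changes. Let $\pi$ and $\pi'$ be the expected payments of the $i$-th agent of that group just before and just after its change. An agent with either loss can imitate the other, so
$$\mathbb Eg_0(w_{i-1})+\pi\le\mathbb Eg_0(w_i)+\pi'+\eta,$$
$$\mathbb Eg_1(w_i)+\pi'\le\mathbb Eg_1(w_{i-1})+\pi+\eta.$$
Adding these gives $\mathbb E\phi(w_{i-1})\le\mathbb E\phi(w_i)+2\eta$. Summing over $i$ and using (4),
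$$\mathbb EU(w_0)\le\mathbb EU(w_m)+2\lambda\|z\|+2m\eta.\tag{5}$$

In the final profile, the global loss is $(m/K)h_z$. Stationarity gives $\mathbb E\|\nabla h_z(w_m)\|\le K\varepsilon/m$.

The function $U$ has a $\rho$-Lipschitz gradient and range at most $\Delta$, so $\|\nabla U\|\le\sqrt{2\rho\Delta}=\Delta/\sigma$. With $t=\|w-z\|$, it follows that
$$U(w)-U(z)\le\Delta\min\{1,t/\sigma\}\le\frac{\sqrt2\,\Delta t}{\sqrt{\sigma^2+t^2}}=\frac{\sqrt2\,\Delta}\lambda\|\nabla h_z(w)\|.$$
Taking expectations at $w_m$ and substituting into (5) proves (1). ∎

### B. Proof of Theorem 1

Set
$$\lambda=\frac{12K\varepsilon}m,\qquad b=\sqrt{8\Delta/\rho},\qquad D_0=\frac\Delta{16\lambda}.$$
The assumption $\Lambda\ge1$ implies $\lambda\le\sqrt{\rho\Delta/8}$.

Let $\mathcal Z$ be a maximal $2b$-separated subset of the ball of radius $D_0$ about the origin. Balls of radius $2b$ around its points cover that ball, so
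$$|\mathcal Z|\ge(D_0/(2b))^d\ge\Lambda^d.$$

For $A\subseteq\mathcal Z$, define
$$f_A(w)=-\frac\Delta2\sum_{z\in A}\left(1-\frac{\|w-z\|^2}{b^2}\right)_+^2.$$
Call the open ball of radius $b$ about $z$ the *well* of $z$. The wells are disjoint. Each squared term is continuously differentiable, vanishes outside its well, and has Hessian norm at most $8/b^2$ inside it. Hence $f_A$ takes values in $[-\Delta/2,0]$ and has a $(\rho/2)$-Lipschitz gradient.

Give Alice a set $A$ and Bob a set $A'$, and consider the profile of Proposition 1 with $f=f_A$ and $g=f_{A'}$. Suppose $z\in A\cap A'$. Then $(f+g)(z)=-\Delta$, and each of the three error terms in (1) is at most $\Delta/8$. Therefore
$$\mathbb E(f+g)(w)\le-5\Delta/8.$$
Outside the wells of $A\cap A'$ we have $f+g\ge-\Delta/2$, and everywhere $f+g\ge-\Delta$. So $w$ lies in a well of $A\cap A'$ with probability at least $1/4$.

Suppose the mechanism uploads at most $Q$ bits in expectation. Both players simulate the server with shared randomness. Bob simulates the second group, Alice simulates the remaining agents, and they forward all uploads to each other. They abort if the uploads would exceed $8Q$ bits.

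If the run finishes with $w$ in a well, they exchange two bits to test whether its center belongs to both sets. They never report a false intersection. By Markov's inequality, they detect a true one with probability at least $1/4-1/8$.

Nine repetitions raise this probability above $2/3$. Thus $9(8Q+2)=\Omega(\Lambda^d)$. ∎

### C. Proof of Lemma 1

Fix arbitrary strategies, and condition on all randomness except $N$ and the final sample. The run in which the server never stops defines an infinite sequence $\theta_1,\theta_2,\dots$. Before stopping, the server's messages do not depend on $N$. The actual run therefore produces the first $N$ terms of this same sequence.

The reset rule guarantees
$$\|\theta_n-\theta_{n-1}\|\le s(r_{n-1}-r_n),\tag{6}$$
so the sequence has a limit $\theta_\infty$.

For every $w$, the map $\theta\mapsto\ln u_\theta(w)$ is $(1/s)$-Lipschitz, because $t/(1+t^2/2)\le1$. By (6), the quantity $r_n+\ln u_{\theta_n}(w)$ is nonincreasing in $n$. Hence $M_n$ increases pointwise to $C_se^{-u_{\theta_\infty}}$.

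A Gaussian integral gives $\int M_n=p_n$, whatever $\theta_n$ is. With $p_0=0$, the output density is therefore
$$\sum_{n\ge1}(p_n-p_{n-1})\frac{M_n-M_{n-1}}{p_n-p_{n-1}}=C_se^{-u_{\theta_\infty}}.$$
Removing the conditioning proves (T1).

Under obedience, projection does not increase the distance to $\theta_S$. Consecutive estimates then differ by at most $\frac s2(r_{n-1}+r_n)\le s(r_{n-1}-r_n)$. No reset occurs, so $\theta_\infty=\theta_S$. This proves (T2).

Finally, $1-p_n\le e^{r_n}-1+dr_n/2\le(2+d/2)r_n$. ∎

### D. Proof of Lemma 2

Fix $k$, suppose all other agents obey, and let
$$c_k=\min_{Q\in\mathcal Q}\mathbb E_Q\sum_{j\ne k}F_j.$$
The index $I$ is drawn after $w$ is fixed. If $I\ne k$, agent $k$ pays nothing. If $I=k$, it takes no part in the second run, so (T2) applies to that run conditionally on the first.

For every strategy of agent $k$, it follows that
$$\mathbb EP_k=\mathbb E\sum_{j\ne k}F_j(w)-c_k,\qquad J_k=\mathbb E\sum_jF_j(w)-c_k.\tag{7}$$
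By (T1), $J_k\ge\min_{Q\in\mathcal Q}\mathbb E_Q\sum_jF_j-c_k$. By (T2), obedience attains equality. This proves (E2).

Evaluating this minimum at the law of $w_{-k}$ gives (E3). The first identity in (7), together with (T1), gives (E4). ∎

Adding conditionally centered, integrable noise to a payment leaves (7) unchanged.

### E. Proof of Theorem 2

Take $s^2=2\delta/(Ld)$ and $r_n=3^{-n}/(d+4)$. Run accelerated gradient descent on $\bar F_S$ from zero, and end stage $n$ after a total of
$$t_n=\left\lceil\sqrt\kappa\,\ln\frac{32\Delta}{\mu s^2r_n^2}\right\rceil$$
steps. The gap is then at most $\mu s^2r_n^2/8$, so the distance to $\theta_S$ is at most $sr_n/2$.

Lemmas 1 and 2 give (E2)–(E4), and (3) gives (E1). Since $\Pr(N>n)\le3^{-n}$, we have $\mathbb Et_N=O(\sqrt\kappa\log(2\kappa d\Delta/\delta))$.

For the bit bound, put $e_n=sr_n/2$ and $\ell=\log(2\kappa d\Delta/\delta)$. In stage $n$, run $\lceil\kappa\ln(2D/e_n)\rceil$ ordinary gradient steps from zero, with each report rounded to Euclidean error at most $\mu e_n/2$. By contraction, the final error is at most $e_n$.

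All iterates have norm at most $3D$, and
$$\|\nabla\bar F_k(\theta)\|\le\sqrt{2L\Delta}+L(\|\theta\|+s\sqrt d).$$
Stage $n$ thus takes $O(\kappa(n+\ell))$ rounds, with $O(n+\ell)$ bits per coordinate. Summing against the geometric tail of $N$ gives $O(\kappa d\ell^2)$ bits.

The final loss differences are rounded without bias to integer multiples of $\delta$. This takes $O(\ell)$ expected bits and preserves (7). ∎

### F. Proofs of Corollaries 1 and 2

**Corollary 1.** Part 2 follows from (2).

For part 1, choose $\nu>\rho$ and apply the bit variant of Theorem 2 to
$$F_k^\nu=F_k+\tfrac\nu2\|\cdot\|^2\in\mathcal F_{\nu-\rho}(L+\nu,\Delta).$$
Charge every agent an additional $\frac\nu2\|w\|^2$. Its overall loss is then that of an agent with loss $F_k^\nu$, so the mechanism is faithful.

From $\mathbb EF^\nu(w)\le\min F^\nu+\delta\le F(0)+\delta$, we obtain
$$\mathbb E\|\nabla F^\nu(w)\|^2\le2(L+\nu)\delta,\qquad\tfrac\nu2\mathbb E\|w\|^2\le\Delta+\delta.$$
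Consequently,
$$\mathbb E\|\nabla F(w)\|\le\sqrt{2(L+\nu)\delta}+\sqrt{2\nu(\Delta+\delta)}.\tag{8}$$
This is below $\varepsilon$ when $\nu-\rho$ and $\delta$ are small enough, independently of $d$. ∎

For the statement on grid search, let $\varepsilon\le\sqrt{L\Delta}$ and $\nu=\varepsilon^2/(16\Delta)$. A global minimizer of $F^\nu$ has norm at most $\sqrt{2\Delta/\nu}$. That ball has an $\varepsilon/(4L)$-net of size $O(L\Delta/\varepsilon^2)^d$. Minimizing the reported values over the net is an exact trainer with $\delta\le\varepsilon^2/(16L)$. Inequality (8) does not use convexity, and it gives gradient norm at most $\varepsilon$.

**Corollary 2.** Condition on the datasets. Let $\bar E_k$ be the Gaussian smoothing of $E_k$, and put
$$\Phi=\bar E_k+\sum_{j\ne k}\bar F_j.$$
Let $\tilde\theta$ minimize $\Phi$, and let $\theta^*$ minimize $\sum_j\bar F_j$. By (7) and (T1), any strategy costs the agent at least $\Phi(\tilde\theta)-c_k$. Obedience costs $\Phi(\theta^*)-c_k$.

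The gradient of $\sum_j\bar F_j$ at $\tilde\theta$ is $v=\nabla\bar F_k(\tilde\theta)-\nabla\bar E_k(\tilde\theta)$. Strong convexity gives $\|\theta^*-\tilde\theta\|\le\|v\|/(\mu K)$, and smoothness then gives
$$\Phi(\theta^*)-\Phi(\tilde\theta)\le\frac{\kappa\|v\|^2}{2\mu K}.$$
Since $\tilde\theta$ is independent of agent $k$'s samples, Jensen's inequality gives $\mathbb E\|v\|^2\le V/n_k$. This proves the first claim.

Let $\theta_{-k}$ minimize $\sum_{j\ne k}\bar F_j$. The second claim follows from
$$\Phi(\tilde\theta)-c_k\le\Phi(\theta_{-k})-c_k=\bar E_k(\theta_{-k}).\qquad∎$$

### G. Proof of Proposition 2

Put $s_1=\sqrt{\delta/L}$, $s_{i+1}=s_i/(3\sqrt{\kappa d})$ and $e_i=Ls_{i+1}^2$. Draw independent uniform $U_i\in[0,1]$, and let
$$\mathcal G=\prod_{i=1}^d s_i(U_i+\mathbb Z).$$
We give a protocol that always outputs a point of $\mathcal G$ and that, under obedience, minimizes the participants' average loss $f$ over $\mathcal G$. Conditionally on $\mathcal G$, it is an exact trainer for the point masses on $\mathcal G$. Lemma 2 then applies, with the same grid in both runs.

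For a prefix $u\in\mathbb R^i$, let $v(u)$ be the minimum of $f$ over all real completions. Rounding the best completion to the grid increases $f$ by at most $\frac L8\sum_{j>i}s_j^2\le e_i$. In particular, the grid optimum has excess loss at most $e_0=\delta$.

*The search.* Start from the empty prefix. For each surviving prefix $u$ of length $i-1$, the function $\psi(t)=v(u,t)$ is $\mu$-strongly convex.

1. Locate its minimizer within $s_i$.
2. For each of the at most seven grid values within $3s_i$ of that estimate, compute $\hat\psi(t)\in[\psi(t),\psi(t)+e_i]$.
3. Keep the extensions with $\hat\psi(t)\le\min\hat\psi+2e_i$.

After coordinate $d$, compare the exact losses of the survivors and output the best.

*Correctness.* Let $t_0$ minimize $\psi$ on the $i$-th coordinate grid. Second differences of $\psi$ on this grid are at least $\mu s_i^2>6e_i$. Hence only $t_0$ and at most one neighbor satisfy $\psi(t)\le\psi(t_0)+3e_i$, and step 2 examines both. Every survivor satisfies this inequality.

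If $t$ begins an optimal grid completion of $u$, the rounding bound gives $\psi(t)\le\psi(t_0)+e_i$. Such a $t$ survives. By induction, so does a grid optimum.

*Size of the search.* Two extensions survive only if some grid value $t$ satisfies $|\psi(t+s_i)-\psi(t)|\le3e_i$. This difference increases in $t$ at rate at least $\mu s_i$, so the inequality defines an interval of length at most $6e_i/(\mu s_i)$.

The surviving prefixes of length $i-1$, and their functions $\psi$, are independent of $U_i$. Each prefix therefore branches with conditional probability at most $6e_i/(\mu s_i^2)<1/d$. Every level has at most $(1+1/d)^d<3$ survivors in expectation.

*Rounds.* Reaching gap $e_0$ at the root takes $O(\sqrt\kappa\log(2\Delta/\delta))$ accelerated steps. Each prefix of length $i-1$ comes with a completion of gap at most $Ls_i^2$. That completion is within $\sqrt{2\kappa}\,s_i$ of the best real one.

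Starting from it, each subproblem in steps 1 and 2 has initial gap $O(\kappa Ls_i^2)$, and final gap $e_i$ suffices. Each therefore takes $O(\sqrt\kappa\log(2\kappa d))$ rounds. Summing over the levels proves the bound. ∎

### H. Proof of Theorem 3

**Step 1: Derivative bounds.** In case (b), smoothing preserves Assumption 1.

In case (a), $\nabla^2F_k$ exists almost everywhere and has Frobenius norm at most $L\sqrt d$. Gaussian integration by parts gives
$$\nabla^j\bar F_k(\theta)=s^{2-j}\,\mathbb E\big[\nabla^2F_k(\theta+sZ)\otimes\mathrm{He}_{j-2}(Z)\big],$$
where $\mathrm{He}_i$ is the Hermite tensor of order $i$. Bessel's inequality, applied to each Hessian entry, bounds the Frobenius norm by $s^{2-j}L\sqrt{d\,(j-2)!}$. The smoothed losses therefore satisfy Assumption 1 with $R=s/\sqrt d$.

In both cases, $R\ge\sqrt H\,s_0$ and $sR\ge Hs_0^2$. Define
$$\tau=3a/R,\qquad\omega=1/\gamma,\qquad r_n=2\gamma\kappa a\tau^n/s.$$
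For large enough $C$, substitution gives
$$\omega\le\frac\alpha{1000},\qquad\tau\le\frac1{3d},\qquad r_1\le\frac1{6B^4}.\tag{9}$$

**Step 2: Accuracy of the solver.** Contraction and the truncation of $Z_t$ give, with probability one,
$$\|x_T-\theta_S\|\le e^{-T/\kappa}D+s_0\sqrt TB\le2s_0\sqrt TB.$$
Both runs have $|S|\ge K/2$. Thus $\nabla\bar F_S$ has sensitivity at most $2\Gamma/K$, and an adjacent profile has a minimizer $\theta'_S$ with
$$\|\theta_S-\theta'_S\|\le\frac{2\Gamma}{\mu K}=\omega s_0.\tag{10}$$
Both minimizers lie in the ball of radius $a$ about $x_T$.

Let $\Pi_n$ be the Taylor polynomial of degree $n+1$. The derivative bounds imply that the Taylor series represents $\bar F_S$ on this ball. Since $j\le3^{j-2}$ for $j\ge3$, we have there
$$\|\nabla\bar F_S-\nabla\Pi_n\|\le La\sum_{j\ge n+2}j(a/R)^{j-2}\le2La\tau^n.$$
If $y$ minimizes $\Pi_n$ on the ball, then $\langle\nabla\Pi_n(y),y-\theta_S\rangle\le0$. Hence
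$$\mu\|y-\theta_S\|^2\le\langle\nabla\bar F_S(y),y-\theta_S\rangle\le2La\tau^n\|y-\theta_S\|.$$
This gives $\|y-\theta_S\|\le2\kappa a\tau^n=\omega sr_n$. The same bound holds for the adjacent profile at the same $x_T$.

The solver is therefore $\omega$-accurate. Lemmas 1 and 2 and inequality (3) give (E1)–(E4). The payment noise is integrable under every strategy because $\|\theta_\infty\|\le D$.

**Step 3: Communication.** Stage $n+1$ requires at most $d^{n+2}$ numbers per agent. It occurs with probability at most $\frac52dr_1\tau^{n-1}$. By (9) and $B^2\ge d$, all stages after the first contribute at most one round and $d^2$ numbers in expectation.

**Step 4: Privacy of the iterates and the model.** Choose $C$ so that the Gaussian mechanism with multiplier $\gamma$ is $(\alpha/10,\beta/20)$-private.

Without truncation, this covers $x_0,\dots,x_T$. Gaussian concentration gives $\Pr(\|Z_t\|>B)\le\beta/(100T)$. Truncation thus changes the law of the iterates by at most $\beta/100$ in total variation, which adds at most $3\beta/100$ to the second privacy parameter.

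Condition on iterates arising from the first profile. By Step 2 and Lemma 1, the output under the two profiles has law $\mathcal N(\theta_S,s^2I_d)$ and $\mathcal N(\theta'_S,s^2I_d)$, respectively. By (10), its release costs another $(\alpha/10,\beta/20)$.

**Step 5: Privacy of the stopping time.** The variable $N$ is independent of the data but correlated with $w$, so we must also compare its laws given $w$. By Appendix C,
$$\Pr(N\le n\mid w)=\frac{M_n(w)}{C_se^{-u_{\theta_S}(w)}}=e^{-b_n},$$
where
$$b_n=(e^{v_n}-1)\,u_{\theta_S}(w),\qquad v_n=r_n+\ln\frac{u_{\theta_n}(w)}{u_{\theta_S}(w)}.$$
Step 2 and the Lipschitz bound on $\ln u_\theta$ give $|v_n-r_n|\le\omega r_n$. Thus $v_n\le v_{n-1}/2$, and by convexity $b_n\le b_{n-1}/2$ for $n\ge2$.

Use primes for the adjacent profile. We have $|\ln v_n-\ln v'_n|\le3\omega$. On $(0,1]$, the derivative of $\ln(e^v-1)$ with respect to $\ln v$ is at most $2$. By (10), $|\ln u_{\theta_S}-\ln u_{\theta'_S}|\le\omega$. Together these give
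$$|\ln b_n-\ln b'_n|\le7\omega,\qquad|b_n-b'_n|\le8\omega b_n.$$

With probability at least $1-\beta/100$, we have $\|w-\theta_S\|\le sB$. On this event, $b_1\le3r_1B^2\le1/2$.

For $n\ge2$, put $g_n=b_{n-1}-b_n\ge b_{n-1}/2$. Then $|g_n-g'_n|\le24\omega g_n$, and
$$\Pr(N=n\mid w)=e^{-b_n}(1-e^{-g_n}).$$
Between the two profiles, the first factor changes by a ratio within $e^{\pm4\omega}$. The second changes by a ratio within $1\pm24\omega$, because $1-e^{-g}$ is increasing, concave and zero at zero. For $n=1$, only the first factor is present.

The total ratio is within $e^{\pm30\omega}$. Revealing $N$ therefore costs at most $(\alpha/10,\beta/100)$.

**Step 6: Composition.** The index $I$ is independent of the data. Given $I$, $w$ and $w'$, the payment has sensitivity at most $K\Gamma\|w-w'\|$, so its noisy release costs $(\alpha/10,\beta/20)$.

Adding the costs of the two training runs and the payment gives $(0.7\alpha,\ 0.33\beta)$, which is within $(\alpha,\beta)$. ∎

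## References

[1] M. Zhang, E. Wei, and R. Berry, "Faithful edge federated learning: Scalability and privacy," arXiv:2106.15905, 2021.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] D. Parkes and J. Shneidman, "Distributed implementations of Vickrey–Clarke–Groves mechanisms," *AAMAS*, 2004.

[4] T. Tanaka, F. Farokhi, and C. Langbort, "Faithful implementations of distributed algorithms and control laws," *IEEE Trans. Control Netw. Syst.*, 2017.

[5] D. Chakarov, N. Tsoy, K. Minchev, and N. Konstantinov, "Incentivizing truthful collaboration in heterogeneous federated learning," arXiv:2412.00980, 2024.

[6] Z. Chen and Y. Wang, "Gradient manipulation in distributed stochastic gradient descent with strategic agents: Truthful incentives with convergence guarantees," arXiv:2603.27962, 2026.

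[7] N. Nisan and A. Ronen, "Computationally feasible VCG mechanisms," *J. Artif. Intell. Res.*, 2007.

[8] S. Dobzinski and S. Dughmi, "On the power of randomization in algorithmic mechanism design," *FOCS*, 2009.

[9] S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," *STOC*, 2011.

[10] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, 2005.

[11] M. Babaioff, R. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," *J. ACM*, 2015.

[12] L. Babai, "On Lovász' lattice reduction and the nearest lattice point problem," *Combinatorica*, 1986.

[13] S. Dughmi and T. Roughgarden, "Black-box randomized reductions in algorithmic mechanism design," *FOCS*, 2010.

[14] C. Papadimitriou, M. Schapira, and Y. Singer, "On the hardness of being truthful," *FOCS*, 2008.

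[15] S. Assadi, H. Khandeparkar, R. Saxena, and S. M. Weinberg, "Separating the communication complexity of truthful and non-truthful combinatorial auctions," *STOC*, 2020.

[16] S. Dughmi and J. Vondrák, "Limitations of randomized mechanisms for combinatorial auctions," *FOCS*, 2011.

[17] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, 1987.

[18] J. Green and J.-J. Laffont, "Characterization of satisfactory mechanisms for the revelation of preferences for public goods," *Econometrica*, 1977.

[19] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[20] Z. Huang and S. Kannan, "The exponential mechanism for social welfare: Private, truthful, and nearly optimal," *FOCS*, 2012.

[21] K. Chaudhuri, C. Monteleoni, and A. Sarwate, "Differentially private empirical risk minimization," *J. Mach. Learn. Res.*, 2011.

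[22] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," *FOCS*, 2014.

[23] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM J. Discrete Math.*, 1992.

[24] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[25] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.
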